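\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{Coarse space bounds for BDDC algorithms with local scaling for the plane wave
discretization of two-dimensional Helmholtz equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balancing domain decomposition by constraints (BDDC) algorithms for the weighted plane wave
least-squares (PWLS) discretization of the Helmholtz equation have been observed to need a far
larger coarse space with multiplicity scaling than with the dense deluxe scaling. We prove that
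every sufficiently local scaling has this defect, whatever primal constraints are used.
The setting is two-dimensional, with a constant wave number $\kappa$, a square mesh with
$\kappa h$ between two positive constants, a sufficiently large number $p$ of equispaced plane
waves per element, and interfaces that bisect at least $p^2\log p$ elements.
With multiplicity scaling, a condition number at most $\Theta$ forces all but
$C\log p\,\log(p\Theta)$ of the $p$ unknowns per interface element to be primal.
With any scaling that only couples elements at most $b$ apart, a condition number at most
$(2+b)^{cp}$ requires at least $cp\log(2+b)/(1+b)-C$ primal unknowns per interface element.
For $b\le cp\log p$ we attain this order, with condition number $O(p^6)$, by a local
construction. The smallest bandwidth that allows both $O(1)$ primal unknowns per interface
element and a condition number polynomial in $p$ is of order $p\log p$.
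\end{abstract}

\begin{keyword}
Helmholtz equation \sep plane wave discretization \sep BDDC algorithm \sep scaling matrices
\sep coarse space dimension
\MSC[2010] 65N55 \sep 65F08 \sep 65N30
\end{keyword}

\maketitle

\section{Introduction}

Time-harmonic waves in acoustics, electromagnetics and seismology are modelled by Helmholtz
equations. At high wave numbers these are often discretized with functions that solve the
equation on each element, such as plane waves \cite{HMP}. The weighted plane wave least-squares
(PWLS) method \cite{MW,HY} minimizes the jumps of such functions and their boundary residual.
Its matrix is Hermitian positive definite, and substructuring and multilevel preconditioners
have been designed for it \cite{HZ,HL}.

Balancing domain decomposition by constraints (BDDC) \cite{Doh,LW} is a nonoverlapping method
with two ingredients: primal constraints, which define the coarse problem, and scaling
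matrices, which average the two values held on an interface. Adaptive BDDC algorithms choose
the constraints from generalized eigenvalue problems, so that the condition number is controlled
by a tolerance $\Theta$ \cite{MS1,KRR,KCW,PD}. That guarantee holds for every scaling, but it
does not say how many constraints are needed. For the Helmholtz equation the size of the coarse
space is a central difficulty; see \cite{DFLPT,YSLZ}.

Peng, Wang and Shu \cite{PWS} introduced adaptive BDDC for PWLS systems, using interfaces that
cut through the elements, and the method was extended to three dimensions in \cite{PSWZ}. They
found that the scaling matters greatly even in a constant medium. In the last test of
\cite[Table~2]{PWS}, an interface carries $1905$ unknowns, of which multiplicity scaling makes
$1526$ primal on average and deluxe scaling $227$. Throughout that table, multiplicity scaling
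leaves only two to three unknowns per interface element outside the coarse problem. For the
Laplace equation in the plane, by contrast, multiplicity scaling with vertex constraints already
gives a polylogarithmic condition number \cite{LW}. Deluxe scaling \cite{DW} is costly, since it
couples all unknowns of an interface. Its economic versions \cite{DW,KRR} use thin layers of the
subdomains, but are still dense along the interface. It is therefore natural to ask whether
better constraints, or a better local scaling, would do as well.

In this paper we answer this question for a constant wave number $\kappa$ in two dimensions.
The mesh consists of squares of size $h$, with $\kappa h$ between two positive constants. Each
element carries $p\ge p_0$ equispaced plane waves, and each interface bisects $n\ge p^2\log p$
elements, so that it has $np$ unknowns and is about $n$ wavelengths long, up to a constant
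factor. A scaling has bandwidth $b$ if it only couples elements at most $b$ apart. Put
\begin{equation}\label{mu}
\mu(b)=\frac{p\log(2+b)}{1+b}.
\end{equation}
We prove three main results.
\begin{enumerate}
\item With multiplicity scaling and any constraints, a condition number at most $\Theta$ leaves
at most $Cn\log p\,\log(p\Theta)$ unknowns of an interface outside the coarse problem
(Theorem~\ref{thm-mult}). For $\Theta$ polynomial in $p$, the coarse problem is thus
asymptotically the whole interface problem.
\item With any scaling of bandwidth $b$ and any constraints, a condition number at most
$(2+b)^{cp}$ requires $n(c\mu(b)-C)$ primal unknowns on the interface (Theorem~\ref{thm-low}).
\item There is a scaling of bandwidth $b$ which, with $C(n+n\mu(b)+pb)$ local constraints per
interface, gives a condition number at most $C(1+p^3/(1+b))^2$ (Theorem~\ref{thm-up}).
\end{enumerate}
The first two results concern the true condition number, and not only the adaptive selection
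rule. The last two match, including the logarithm, when $b\le cp\log p$ and the permitted
condition number lies between $Cp^6$ and $e^{cp}$ (Theorem~\ref{thm-sharp}). We are not aware of
an earlier lower bound for PWLS systems that holds for all banded scalings and all constraints.
The constants are not evaluated, so the comparison with the tables of \cite{PWS} is qualitative.

The two lower bounds have different causes. First, outside a small subspace, a sum of plane waves
splits into two sums, each negligible on one half of the element. The two subdomains therefore
see a cut element as if it contained a very large coefficient jump. This resembles the narrow
transition region in time and frequency limiting \cite{LaW}, and our proof adapts the rational
approximation argument for Cauchy matrices \cite{BT}. Second, the cheapest field with a
prescribed jump is close to a layer potential, which does not vanish away from the jump. Plane
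waves resolve this tail very accurately, and a banded scaling must cut it off. The construction
in the third result combines local spaces with a partition of unity, in the spirit of
\cite{BL,MAS}.

The paper is arranged as follows. Section~2 recalls the PWLS formulation, and Section~3 describes
BDDC preconditioners with general scaling matrices. Section~4 contains auxiliary estimates.
The bounds on the number of primal unknowns are proved in Section~5, and Section~6 concludes.

\section{Weighted plane wave least squares formulation}

\subsection{Model problem}

Let $\Omega\subset\mathbb R^2$ be a rectangle and let $\kappa>0$ be constant. We consider
\[
-\Delta u-\kappa^2u=0\quad\text{in }\Omega,\qquad
(\partial_{\bf n}+i\kappa)u=g\quad\text{on }\partial\Omega .
\]

\subsection{Weighted plane wave least squares discretization}

Let $\mathcal T_h$ be a uniform mesh of squares of side $h$. We take $h$ as the unit of length,
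so that the wave number becomes $t=\kappa h$. A \emph{solution} always means a function $z$ with
$\Delta z+t^2z=0$. With $\bx=(x,y)$, set
\[
Y_p=\operatorname{span}\{e^{it(x\cos\theta_l+y\sin\theta_l)}:\ \theta_l=2\pi l/p,\ 0\le l<p\}.
\]
This is a translation invariant space of entire functions. The discrete space consists of the
functions $v$ that agree on each element $K$ with some $v_K\in Y_p$. For a segment $e$, or a
union of segments, put
\[
|v|_e^2=\|v\|_{L^2(e)}^2+t^{-2}\|\partial_{\bf n}v\|_{L^2(e)}^2 .
\]
Up to a common factor, the PWLS form with the weights of \cite{PWS} is given by
\begin{equation}\label{form}
a(v,v)=\sum_{e=\partial K\cap\partial K'}|v_K-v_{K'}|_e^2
+t^{-2}\|(\partial_{\bf n}+it)v\|_{L^2(\partial\Omega)}^2 .
\end{equation}
For a rectangle $Q$ made of elements, $V_p(Q)$ denotes the discrete space on $Q$, and $E_Q(v)$
is the part of the first sum in \eqref{form} that comes from the edges interior to $Q$.

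\section{BDDC preconditioners with general scaling matrices}

\subsection{Domain decomposition and Schur complements}

As in \cite{PWS}, the subdomain boundaries cut through elements. We use an array of at least
$2\times2$ subdomains, each containing $n\times n$ complete elements. Neighbouring subdomains
share one row or column of elements, which their common boundary bisects. The local form $a_r$
of a subdomain is obtained by restricting the integrals in \eqref{form} to that subdomain.
An element containing a cross point is a vertex element. The other cut elements form the
interfaces, each of which has $n$ elements.

Throughout the paper we fix $0<t_0\le1\le t_1$ and assume that
\begin{equation}\label{hyp}
t_0\le t\le t_1,\qquad p\ge p_0,\qquad n\ge p^2\log p .
\end{equation}
The sufficiently large number $p_0$, and the positive constants $c$ and $C$, depend only on $t_0$
and $t_1$. The constants may change from line to line.

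Fix an interface $F$. Choose coordinates in which the element $K_{j,m}$ has centre $(j,m)$ and
the elements of $F$ are $K_m=K_{0,m}$, $1\le m\le n$. The two adjacent subdomains
$\Omega_\pm$ lie in $\pm x>0$, and their local forms are $a_\pm$. The unknowns on $F$ form the
space $W_F=Y_p^n$, with $\|w\|^2=\sum_m\|w_m\|_{L^2(K_m)}^2$.

A \emph{pair} $u=(u_-,u_+)$ consists of discrete functions on $\Omega_-$ and $\Omega_+$. Both are
given by members of $Y_p$ on each $K_m$, so they have traces $u_\pm|_F\in W_F$. The \emph{jump}
and the energy of the pair are
\[
[u]=u_+|_F-u_-|_F,\qquad E(u)=a_-(u_-,u_-)+a_+(u_+,u_+).
\]
A function or a pair is \emph{clamped} if it vanishes on all cut elements outside $F$.
We also use pairs on a rectangle $Q$ crossed by $F$. Then $E_Q(u)$ counts the edges interior to
$Q$, using $u_\pm$ on the parts in $\pm x>0$. A pair on $Q$ with zero jump is an element of
$V_p(Q)$ with the same energy.

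The Schur complements of \cite{PWS}, written as quadratic forms on $W_F$, are
\begin{align*}
S_\pm(w)&=\min\{a_\pm(v,v):\ v|_F=w,\ v\text{ clamped}\},\\
\bar S_\pm(w)&=\min\{a_\pm(v,v):\ v|_F=w\}.
\end{align*}
The forms $S_\pm$ are positive definite \cite[Lemma~3.1]{PWS}. By the variational description of
the parallel sum \cite{AD}, $B_0=S_-:S_+$ and $B=\bar S_-:\bar S_+$ satisfy
\begin{equation}\label{par}
B_0(w)=\min\{E(u):[u]=w,\ u\text{ clamped}\},\qquad B(w)=\min\{E(u):[u]=w\}.
\end{equation}

\subsection{Scaling matrices and primal constraints}

A \emph{scaling} on $F$ is a linear map $D$ on $W_F$. It averages two traces $w_-,w_+$ to
$Dw_-+(I-D)w_+$. We associate with it the form
\[
A_D(w)=S_+(Dw)+S_-((I-D)w),
\]
and \eqref{par} gives $A_D\ge B_0\ge B$. Multiplicity scaling is $D=\frac12I$. Deluxe scaling is
$D=(S_-+S_+)^{-1}S_-$, for which $A_D=B_0$. We say that $D$ has \emph{bandwidth} $b$, an integer
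$b\ge0$, if $(Dw)_m$ depends only on the $w_{m'}$ with $|m-m'|\le b$. No bound on the entries of
$D$ is imposed. Bandwidth $0$ includes all diagonal scalings, and all scalings with one
$p\times p$ block per element.

The vertex unknowns are always primal. The primal constraints on $F$ are arbitrary linear
functionals that are required to vanish on the jump. Their common kernel is denoted by
$W_{F,\Delta}$, and its codimension is the \emph{number of primal unknowns on $F$}.
For $\Theta\ge1$ define
\begin{align*}
N(D,\Theta)&=\min\{\operatorname{codim}X:\ A_D\le\Theta B\text{ on the subspace }X\subset W_F\},\\
N_0(D,\Theta)&=\min\{\operatorname{codim}X:\ A_D\le\Theta B_0\text{ on the subspace }X\subset W_F\}.
\end{align*}
Then $N_0\le N$. By the min--max principle, $N(D,\Theta)$ is the number of eigenvalues
$\lambda\in(\Theta,\infty]$ of $A_Dw=\lambda Bw$. It is therefore the number of primal unknowns
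that the adaptive algorithm of \cite{PWS} selects on $F$.

\subsection{BDDC preconditioner}

Let $\tilde W$ consist of the families of subdomain functions that have minimal energy for their
values on the cut elements, agree on the vertex elements, and have jumps in the spaces
$W_{F,\Delta}$. It carries the inner product $\sum_ra_r$, with operator $\tilde S$. Let $\hat W$
be the subspace with zero jumps, with operator $\hat S$. Averaging on all interfaces defines a
projection $E_D$ of $\tilde W$ onto $\hat W$. The preconditioned operator is
\[
\hat G=E_D\tilde S^{-1}E_D^H\hat S .
\]
The following facts belong to the standard theory \cite{LW,MS2,PD}.

\begin{lemma}\label{lem-bddc}
If $\cond(\hat G)\le\Theta$, then every interface carries at least $N_0(D,\Theta)$ primal
unknowns. If $\Theta\ge1$ and $A_D\le\Theta B$ on $W_{F,\Delta}$ for every $F$, then
$\cond(\hat G)\le16\Theta$.
\end{lemma}

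\begin{proof}
In the energy inner product, $\hat G=E_DE_D^*$ on $\hat W$. Hence $\lambda_{\min}\ge1$ and
$\lambda_{\max}=\|E_D\|^2$. Since there are vertex unknowns, $\dim\ker E_D<\dim\hat W$. Some
nonzero element of $\hat W$ is therefore orthogonal to $\ker E_D$, and $\lambda_{\min}=1$.
A nontrivial projection and its complement have the same norm, so
$\cond(\hat G)=\max\{1,\|P_D\|^2\}$, where $P_D=I-E_D$.

If $u\in\tilde W$ has jump $w$ on $F$, then $P_Du$ has the traces $Dw$ and $-(I-D)w$ in
$\Omega_+$ and $\Omega_-$. For $w\in W_{F,\Delta}$, take for $u$ the clamped pair attaining
$B_0(w)$, extended by zero. This gives $A_D(w)\le\|P_D\|^2B_0(w)$, and the first claim follows.
For the second, a subdomain has at most four interfaces, so that
\[
\|P_Du\|^2\le4\sum_FA_D([u]_F)\le4\Theta\sum_FB([u]_F)\le16\Theta\|u\|^2 .\qedhere
\]
\end{proof}

\section{Some auxiliary estimates}

We use four classical facts. The first two follow by scaling from interior analyticity, and from
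H\"older stability of the Cauchy problem \cite{ARRV}, for the harmonic function $z(x,y)e^{ts}$ of
the three variables $(x,y,s)$.

\begin{itemize}
\item[(F1)] A solution $z$ in a disc $U$ of radius $\rho$ extends holomorphically to the
concentric ball of radius $c\rho$ in $\mathbb C^2$. There it is bounded by
$Ce^{C\rho}\rho^{-1}\|z\|_{L^2(U)}$.

\item[(F2)] Let $U$ be a bounded domain, $U'\subset U$ a compact set and $\sigma\subset U$ a
closed segment. There are $C$ and $\alpha\in(0,1)$, depending also on these sets, such that for
$\rho\ge1$ every bounded solution in $\rho U$ satisfies
\[
\sup_{\rho U'}|z|\le e^{C\rho}\,|z|_{\rho\sigma}^{\alpha}\Big(\sup_{\rho U}|z|\Big)^{1-\alpha}.
\]

\item[(F3)] Let $G$ be the outgoing fundamental solution of $\Delta+t^2$. If $f$ is supported in
a closed rectangle $Q$ of diameter $L\ge1$, then
$\|G*f\|_{L^2(Q)}\le CL\|f\|_{H^{-2}(\mathbb R^2)}$. This is the $L^2$ resolvent estimate of
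\cite{AH}, combined with elliptic regularity and duality.

\item[(F4)] For $k\in\mathbb Z$, the Bessel functions and the Hankel functions $H_k=H_k^{(1)}$
satisfy
\begin{gather*}
|J_k(s/2)|\le2^{-|k|/2}|J_k(s)|\qquad(0\le s\le|k|/2),\\
e^{-(s'-s)}\le\Big(\frac{s'}s\Big)^{|k|}\frac{|H_k(s')|}{|H_k(s)|}\le e^{s'-s}
\qquad(\tfrac12\le s\le s').
\end{gather*}
For $k\ge1$, integrate $sJ_k'=kJ_k-sJ_{k+1}$ and $sH_k'=-kH_k+sH_{k-1}$, using $0<J_{k+1}<J_k$ on
$(0,k]$ and $|H_{k-1}|\le|H_k|$. For $k=0$, use that $|H_0(s)|$ decreases while
$\sqrt s\,|H_0(s)|$ increases. See \cite{Wat}, in particular Section~13.74.
\end{itemize}

We also need an inverse estimate. Let $K$ be an element or half an element, and let $f$ be
holomorphic and bounded by $M$ in a fixed complex neighbourhood of $\bar K$. Then $f$ is within
$Ce^{-cd}M$ of a polynomial of degree $d$ in $C^1(\bar K)$. The polynomial inverse and trace
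inequalities on a rectangle give
\begin{equation}\label{inv0}
|f|_{\partial K}+\|f\|_{L^\infty(K)}\le Cd^3\|f\|_{L^2(K)}+Ce^{-cd}M\qquad(d\ge1).
\end{equation}

The first lemma rests on a growth estimate for exponential sums of a type due to Tijdeman
\cite{Tij}.

\begin{lemma}\label{lem-growth}
Let $v\in Y_p$. If $e$ is an edge with midpoint $\bx_e$ and $R\ge1$, then
\begin{equation}\label{growth}
\sup_{|\bx-\bx_e|\le R}|v|\le(CR)^pe^{CR}|v|_e .
\end{equation}
If $K$ is an element or half an element, then $|v|\le C^p\|v\|_{L^2(K)}$ in the complex ball of
radius $2$ about its centre, and
\begin{equation}\label{inv}
|v|_{\partial K}+\|v\|_{L^\infty(K)}\le Cp^3\|v\|_{L^2(K)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $M(R)$ be the maximum of $|v|$ on the complex ball of radius $R$ about a given point. On a
complex line through this point, $v$ has the form $f(s)=\sum_{l=1}^pc_le^{\lambda_ls}$ with
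$|\lambda_l|\le t_1$. Newton interpolation of $\lambda\mapsto e^{\lambda s}$ gives
\[
f(s)=\sum_{k<p}d_k\varphi_k(s),\qquad
d_k=\frac1{k!}\Big(\prod_{l\le k}(\partial_s-\lambda_l)f\Big)(0),
\]
where $\varphi_k(s)/k!$ is the divided difference at $\lambda_1,\dots,\lambda_{k+1}$. The
Hermite--Genocchi formula gives $|\varphi_k(s)|\le|s|^ke^{t_1|s|}$. Cauchy's estimate gives
\[
|d_k|\le\frac{M(\rho)}{k!}\sum_{j\le k}\binom kj t_1^{k-j}\,j!\,\rho^{-j}
\le\rho^{-k}e^{t_1\rho}M(\rho).
\]
Hence
\begin{equation}\label{doubling}
M(R)\le p\,(R/\rho)^pe^{2t_1R}M(\rho)\qquad(0<\rho\le R).
\end{equation}
About $\bx_e$, facts (F1) and (F2) and then \eqref{doubling} yield
\[
M(c)\le C|v|_e^\alpha M(2)^{1-\alpha}\le C^p|v|_e^\alpha M(c)^{1-\alpha}.
\]
Thus $M(c)\le C^p|v|_e$, and \eqref{doubling} proves \eqref{growth}. About the centre of $K$,
(F1) gives $M(c)\le C\|v\|_{L^2(K)}$, so $M(2)\le C^p\|v\|_{L^2(K)}$. Now \eqref{inv} follows from
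\eqref{inv0}, with $d$ a large multiple of $p$.
\end{proof}

Put $q=\lfloor(p-1)/2\rfloor$. In polar coordinates about the centre of an element, let
$\psi_k=i^{|k|}J_{|k|}(tr)e^{ik\theta}$. The Jacobi--Anger formula and a discrete Fourier
transform in the directions show that
\begin{equation}\label{alias}
\sum_{k'\equiv k\ (\mathrm{mod}\ p)}\psi_{k'}\in Y_p .
\end{equation}
This gives the following form of the known approximation property of plane waves \cite{MHP2}.

\begin{lemma}\label{lem-approx}
There is a constant $\rho_0$ with the following property. Let $\rho_0\le\rho\le p$, and let $z$
be a solution in the disc $U$ of radius $\rho$ about the centre of an element $K$. Then there is
$I_Kz\in Y_p$, linear in $z$, such that
$\|z-I_Kz\|_{C^1(\bar K)}\le\rho^{-p/4}\sup_U|z|$.
\end{lemma}

\begin{proof}
Let $\sup_U|z|=1$. Write $z=\sum_kc_k\psi_k$ and put
$I_Kz=\sum_{|k|\le q}c_k\sum_{k'\equiv k}\psi_{k'}$. By (F1),
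\[
|c_{\pm k}|=t^{-k}|(\partial_x\mp i\partial_y)^kz(0)|\le C^p(C/\rho)^kk!\qquad(k\ge0).
\]
In particular $|c_k|\le C^p(p/\rho)^q$ for $|k|\le q$. Also
$\|\psi_k\|_{C^1(\bar K)}\le C^{|k|+1}/|k|!$. The error is therefore at most
\[
\sum_{|k|>q}\Big(|c_k|+\max_{|j|\le q}|c_j|\Big)\|\psi_k\|_{C^1(\bar K)}\le C^p\rho^{-q}.
\]
Since $q\ge p/3$, this is at most $\rho^{-p/4}$ if $\rho_0$ is large.
\end{proof}

The next lemma is a Poincar\'e inequality for the PWLS energy. Its point is that the number of
side conditions is of order $\ell+p\log\ell$, whereas the boundary of the patch carries a number
of unknowns of order $p\ell$.

\begin{lemma}\label{lem-poinc}
Let $\ell\ge4$, and let $Q'\subset Q$ be rectangles of elements such that the sides of $Q$ are at
most $10\ell$ and $\operatorname{dist}(Q',\partial Q)\ge\ell/2$. On a subspace of $V_p(Q)$ of
codimension at most $C(\ell+p\log\ell)$,
\[
\sum_{K\subset Q'}\big(\|v_K\|_{L^2(K)}^2+|v_K|_{\partial K}^2\big)\le C(\ell+p^3)^2E_Q(v).
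\]
\end{lemma}

\begin{proof}
We start with a local form of the duality argument of \cite{MW}. Inside $Q$, the distribution
$(\Delta+t^2)v$ is a sum $f$ of single and double layers on the interior edges, whose densities
are the jumps of $v$ and of its normal derivative. The trace theorem on each element gives
$\|f\|_{H^{-2}(\mathbb R^2)}\le CE_Q(v)^{1/2}$. So $z=v-G*f$ is a solution inside $Q$, it is
linear in $v$, and by (F3)
\begin{equation}\label{near}
\|v-z\|_{L^2(Q)}\le C\ell\,E_Q(v)^{1/2}.
\end{equation}

Apply the same construction on the $3\times3$ block $\hat K$ of elements around $K$, and call the
resulting solution $\hat z$. Then $\|v-\hat z\|_{L^2(\hat K)}\le CE_{\hat K}(v)^{1/2}$. By (F1)
and Lemma~\ref{lem-growth}, $v_K-\hat z$ is bounded by
$C^p(\|v\|_{L^2(\hat K)}+\|\hat z\|_{L^2(\hat K)})$ in a fixed complex neighbourhood of $\bar K$.
Moreover $|\hat z|_{\partial K}\le C\|\hat z\|_{L^2(\hat K)}$. Using \eqref{inv0} for
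$v_K-\hat z$, with $d$ a large multiple of $p$, we obtain
\begin{equation}\label{trace}
|v_K|_{\partial K}\le C\|v\|_{L^2(\hat K)}+Cp^3E_{\hat K}(v)^{1/2}.
\end{equation}

We now impose the conditions. First require $v$ to vanish on one element, which is $p$
conditions. Each $v_K$ is then a sum of at most $20\ell$ differences across edges. By
\eqref{growth} and \eqref{near},
\[
\|z\|_{L^2(Q)}\le e^{C(\ell+p\log\ell)}E_Q(v)^{1/2}.
\]
Let $Q''$ be $Q'$ enlarged by one layer of elements. Cover it by $C$ discs of radius $\ell/8$
centred in $Q''$. The doubled discs lie in $Q$. At each centre, require the Fourier--Bessel
coefficients of $z$ with $|k|\le L$ to vanish, where $L\ge t_1\ell$. Orthogonality and (F4) give
$\|z\|_{L^2(Q'')}\le C2^{-L/2}\|z\|_{L^2(Q)}$. If $L$ is a large multiple of $\ell+p\log\ell$,
this is at most $E_Q(v)^{1/2}$. Then $\|v\|_{L^2(Q'')}\le C\ell E_Q(v)^{1/2}$ by \eqref{near}.
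Summing the squares of \eqref{trace} completes the proof.
\end{proof}

\begin{lemma}\label{lem-stab}
There is a subspace $W_*\subset W_F$ of codimension at most $Cn$ on which
\[
\|w\|^2\le Cp^6\big(S_-(w)+S_+(w)\big).
\]
\end{lemma}

\begin{proof}
The two functions attaining $S_\pm(w)$ form a pair $v$ with zero jump, which is linear in $w$.
Let $\ell=\lceil p\log p\rceil$. Require $w_m=0$ on the $3\ell$ elements nearest to each end of
$F$. By \eqref{hyp} this is at most $Cn$ conditions. Cover the remaining elements of $F$ by at
most $n/\ell$ columns $Q'$ of $\ell$ elements, and let $Q$ be $Q'$ enlarged by $\ell$ layers.
On each $Q$ impose on $v$ the conditions of Lemma~\ref{lem-poinc}, of which there are at most
$C\ell$. The rectangles $Q$ have bounded overlap, so the estimate follows by summation.
\end{proof}

\section{Analysis of the number of primal unknowns}

\subsection{Multiplicity scaling}

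In this subsection $K=[-\frac12,\frac12]^2$ is regarded as a subset of $\mathbb C$, with variable
$\zeta=x+iy$. Its closed halves are $K^\pm=K\cap\{\pm x\ge0\}$. We write $\|\cdot\|_K$ and
$\|\cdot\|_{K^\pm}$ for maximum norms, and $\mathcal P_d$ for the polynomials in $\zeta$ of degree
at most $d$. We first split polynomials, and then transfer the splitting to plane waves.

\begin{lemma}\label{lem-poly}
Let $d\ge2$ and $0<\varepsilon\le1/d$. There is a subspace $X\subset\mathcal P_d$ of codimension
at most $C\log d\,\log(1/\varepsilon)$ such that every $f\in X$ can be written as $f=f^++f^-$,
with $f^\pm\in\mathcal P_d$ and
\[
\|f^\pm\|_K\le(d+1)\|f\|_K,\qquad\|f^\pm\|_{K^\mp}\le\varepsilon\|f\|_K .
\]
\end{lemma}

\begin{proof}
Let $\zeta_0,\dots,\zeta_d\in\partial K$ maximize the modulus of the Vandermonde determinant, and
put $\omega(\zeta)=\prod_k(\zeta-\zeta_k)$. The Lagrange polynomials
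$L_k(\zeta)=\omega(\zeta)/(\omega'(\zeta_k)(\zeta-\zeta_k))$ satisfy $\|L_k\|_K\le1$. By Markov's
inequality, two nodes on the same side of $K$ are at least $1/(2d^2)$ apart. Hence at most two
nodes have $|\re\zeta_k|<\delta:=1/(4d^2)$. Require $f$ to vanish at these nodes, and put
\[
f^\pm=\sum_{\pm\re\zeta_k\ge\delta}f(\zeta_k)L_k .
\]
Then $f=f^++f^-$, and the first estimate holds.

The curve $\partial K\cap\{\re\zeta\ge\delta\}$ can be covered by $C\log d$ discs
$\{|\zeta-s|\le\frac12\re s\}$. On such a disc $|\zeta-s|/|\zeta+\bar s|\le\frac12$. Repeating
each centre $\lceil\log_2((d+1)/\varepsilon)\rceil$ times, we obtain a product
\[
\beta(\zeta)=\prod_{j=1}^{\nu}\frac{\zeta-s_j}{\zeta+\bar s_j},\qquad
\nu\le C\log d\,\log(1/\varepsilon),
\]
with $|\beta|\le\varepsilon/(d+1)$ on the curve and $|\beta|\ge1$ on $K^-$. Impose the $\nu$
conditions
\[
\sum_{\re\zeta_k\ge\delta}\frac{f(\zeta_k)}{\omega'(\zeta_k)}\,
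\frac{P(\zeta_k)}{\prod_j(\zeta_k+\bar s_j)}=0\qquad(P\in\mathcal P_{\nu-1}).
\]
For fixed $\zeta\in K^-$, the function $\xi\mapsto(1-\beta(\xi)/\beta(\zeta))/(\zeta-\xi)$ has the
form $P(\xi)/\prod_j(\xi+\bar s_j)$ with $P\in\mathcal P_{\nu-1}$. Therefore
\[
f^+(\zeta)=\sum_{\re\zeta_k\ge\delta}f(\zeta_k)L_k(\zeta)\frac{\beta(\zeta_k)}{\beta(\zeta)},
\]
which is at most $\varepsilon\|f\|_K$ in modulus. Another $\nu$ conditions treat $f^-$ in the
same way.
\end{proof}

The Vekua operator
\[
\mathcal V\phi(\bx)=\phi(\bx)-\int_0^1\phi(s\bx)\,\partial_sJ_0\big(t|\bx|\sqrt{1-s}\big)\,ds
\]
maps harmonic functions to solutions. Its inverse has the same form, with another bounded kernel,
so both are bounded in the maximum norms of $K$ and $K^\pm$. Moreover
\begin{equation}\label{vekua}
\mathcal V(\sigma_ke_k)=\psi_k,\qquad e_k=r^{|k|}e^{ik\theta},\qquad
\sigma_k=\frac{(it/2)^{|k|}}{|k|!};
\end{equation}
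see \cite{MHP1}. We need to approximate $\mathcal V\phi$ by plane waves when the degree of $\phi$
is very close to $q$. Lemma~\ref{lem-approx} is not precise enough for this.

\begin{lemma}\label{lem-transfer}
There is a linear map $\mathcal L$ from the harmonic polynomials of degree at most $q$ to $Y_p$
such that, if $\phi=f_1(\zeta)+f_2(\bar\zeta)$ with $f_1,f_2\in\mathcal P_d$ and $d\le q$, then
\[
\|\mathcal L\phi-\mathcal V\phi\|_K\le Cq^{-(q-d)/2}\big(\|f_1\|_K+\|f_2\|_K\big).
\]
\end{lemma}

\begin{proof}
Let $R=\sqrt q$, and let $\|\cdot\|_R$ be the root mean square on the circle $|\zeta|=R$. For
$|k|\le q$ define
\[
\mathcal Ae_k=\sum_{k'\equiv k,\ k'\ne k}\frac{\sigma_{k'}}{\sigma_k}\,e_{k'} .
\]
By \eqref{alias} and \eqref{vekua}, $\mathcal V(I+\mathcal A)$ takes values in $Y_p$. In this sum
$|k'|>q\ge|k|$ and $|k'|!/|k|!\ge(|k'|/e)^{|k'|-|k|}$. Hence
\[
|\sigma_{k'}/\sigma_k|\,R^{|k'|-|k|}\le(C/\sqrt q)^{|k'|-|k|}.
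\]
Different $k$ give disjoint sets of $k'$, so $\mathcal A$ has norm at most $C/\sqrt q$ with
respect to $\|\cdot\|_R$.

Let $\gamma<1$ be the logarithmic capacity of $K$, and let $T$ be the monic polynomial of degree
$q+1$ of least maximum norm on $K$. Since $K$ is convex, the zeros of $T$ lie in $K$, and
$\|T\|_K\le2\gamma^{q+1}$ by the bound for Faber polynomials in \cite{KP}. By uniqueness of $T$,
its zeros are symmetric about the origin. So on $|\zeta|=R$ we have
$|T(\zeta)|=R^{q+1}e^{O(q/R^2)}$, which is comparable to $R^{q+1}$.

For an entire function $f$, write $f=\Pi f+T\tilde f$ with $\Pi f\in\mathcal P_q$ and $\tilde f$
entire. On the circle, $\Pi f/T$ contains only negative powers of $\zeta$, so
$\|\tilde f\|_R\le\|f/T\|_R$. It follows that
\begin{equation}\label{rem}
\|\Pi f\|_R\le C\|f\|_R,\qquad\|f-\Pi f\|_K\le C(\gamma/R)^{q+1}\|f\|_R .
\end{equation}
Extend $\Pi$ to functions $f_1(\zeta)+f_2(\bar\zeta)$ by applying it to $f_1$ and $f_2$. Then
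\eqref{rem} still holds, and $\Pi\mathcal A$ has norm at most $\frac12$ on the harmonic
polynomials of degree at most $q$. Put
\[
\phi'=(I+\Pi\mathcal A)^{-1}\phi,\qquad\mathcal L\phi=\mathcal V(I+\mathcal A)\phi' .
\]
Then $\mathcal L\phi-\mathcal V\phi=\mathcal V(I-\Pi)\mathcal A\phi'$, whose maximum on $K$ is at
most $C(\gamma/R)^{q+1}\|\phi\|_R$.

Finally, the exterior conformal map of $K$ is odd, so it equals
$(\zeta/\gamma)(1+O(|\zeta|^{-2}))$. The Bernstein--Walsh inequality gives
$\|f_j\|_R\le C(R/\gamma)^d\|f_j\|_K$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm-mult}
Assume \eqref{hyp}. For every $\Theta\ge1$,
\[
N(\tfrac12I,\Theta)\ge N_0(\tfrac12I,\Theta)\ge np-Cn\log p\,\log(p\Theta).
\]
Thus, if multiplicity scaling is used on $F$ and $\cond(\hat G)\le\Theta$, then
$\dim W_{F,\Delta}\le Cn\log p\,\log(p\Theta)$, however the constraints are chosen.
\end{theorem}

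\begin{proof}
Put $\varepsilon=p^{-13}\Theta^{-1}$ and $d=q-\lceil\log(1/\varepsilon)\rceil$, so that
$q^{-(q-d)/2}\le\varepsilon$. If $d<2$, the claim is trivial for large $C$. Otherwise take $X$
from Lemma~\ref{lem-poly}, and consider
\[
\phi=f_1(\zeta)+f_2(\bar\zeta),\qquad f_1,f_2\in X,\quad f_2(0)=0 .
\]
Markov's inequality for $\nabla\phi$ bounds $f_1'$ and $f_2'$, and gives
$\|f_1\|_K+\|f_2\|_K\le Cp^2\|\phi\|_K$. Since $\mathcal V^{-1}$ is bounded,
Lemma~\ref{lem-transfer} implies $\|\phi\|_K\le C\|\mathcal L\phi\|_K$. The functions
$v=\mathcal L\phi$ therefore form a subspace $Y\subset Y_p$ with
\[
\dim Y\ge2\dim X-1\ge p-C\log p\,\log(p\Theta).
\]

Split $v=v^++v^-$, where $v^\pm=\mathcal L(f_1^\pm(\zeta)+f_2^\pm(\bar\zeta))$. The halves $K^\pm$
are invariant under conjugation, so the two preceding lemmas give
$\|v^\pm\|_{K^\mp}\le Cp^3\varepsilon\|v\|_K$. Using \eqref{inv} on $K^\mp$ and on $K$, we get
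\[
|v^\pm|_{\partial K^\mp}\le Cp^9\varepsilon\|v\|_{L^2(K)} .
\]

Translate $Y$ to each interface element, and let $w=w^++w^-\in Y^n$. Take the pair with
$u_+|_F=w^-$ and $u_-|_F=-w^+$ that vanishes on all other elements. It is clamped and has jump
$w$, so $B_0(w)\le Cp^{18}\varepsilon^2\|w\|^2$. If also $w\in W_*$, then
$\|w\|^2\le Cp^6A_D(w)$ by Lemma~\ref{lem-stab}, because $A_D=\frac14(S_-+S_+)$. Hence
\[
\Theta B_0(w)\le Cp^{24}\varepsilon^2\Theta\,A_D(w)<A_D(w)\qquad(0\ne w\in Y^n\cap W_*).
\]
This shows that $N_0(\frac12I,\Theta)\ge n\dim Y-Cn$. The last statement follows from
Lemma~\ref{lem-bddc}.
\end{proof}

\subsection{A lower bound for all banded scalings}

We construct many pairs of very small energy that are not small at some distance from their
jump. In the next lemma the origin is moved to the centre of an interface element, and the mesh
is regarded as unbounded.

\begin{lemma}\label{lem-pairs}
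There are integer constants $\ell_0$ and $\Lambda\ge12$, and constants $C_1$ and $c_1\in(0,1]$,
with the following property. Let $\ell\ge\ell_0$ be an integer, put
$\nu=\lfloor c_1p\log\ell\rfloor$, and suppose that
\begin{equation}\label{regime}
2t_1\Lambda\ell\le\nu .
\end{equation}
Then there is a linear map from $\xi\in\mathbb C^\nu$ to pairs $u$, supported on the elements
with $|j|,|m|\le\Lambda\ell$, such that $[u]_m=0$ for $|m|>6\ell$ and
\[
\sum_{7\ell<m\le10\ell}\|u_+\|_{L^2(K_m)}^2\ge e^{-2C_1\nu}|\xi|^2,\qquad
E(u)\le e^{-2(C_1+2)\nu}|\xi|^2 .
\]
\end{lemma}

\begin{proof}
From \eqref{regime} we have $\ell\le\nu\le p\log\ell$, and hence $\sqrt\ell\le p$. Choose $\ell_0$
so that $\ell_0\ge\max\{\rho_0^2,1/t_0,16\}$. Let $|\xi|=1$, index its entries by
$\nu<k\le2\nu$, and consider the multipole field
\[
z=\sum_{\nu<k\le2\nu}\xi_k\frac{H_k(tr)}{H_k(t\ell)}e^{ik\theta}.
\]
Since $tr\le\nu$ for $r\le2\Lambda\ell$, (F4) gives
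\begin{equation}\label{zsize}
|z|\le e^{2\nu}(\ell/r)^\nu\quad(\ell\le r\le2\Lambda\ell),\qquad
\max_{r=8\ell}|z|\ge e^{-\nu}8^{-2\nu}.
\end{equation}
Let $O$ be the union of the $K_m$ with $7\ell<m\le10\ell$. Apply (F2) with $\rho=\ell$,
$U=\{1<r<12\}$, $U'=\{r=8\}$ and $\sigma=\{0\}\times[8,9]$. Interior estimates give
$|z|_{\ell\sigma}\le C\|z\|_{L^2(O)}$. Together with \eqref{zsize} and $\ell\le\nu$, this yields
\begin{equation}\label{zlow}
\|z\|_{L^2(O)}\ge2e^{-C_1\nu},
\end{equation}
where $C_1$ does not depend on $\Lambda$ or $c_1$.

Next we move the singularity of $z$ out of each half plane. For each sign, let $(r',\theta')$ be
polar coordinates about $(\mp\ell,0)$. As $z$ is outgoing, it has an expansion
\[
z=\sum_{k\in\mathbb Z}\beta_k\frac{H_k(tr')}{H_k(2t\ell)}e^{ik\theta'}\qquad(r'\ge2\ell).
\]
On the circle $r'=2\ell$ we have $\ell\le r\le3\ell$, so $|\beta_k|\le e^{2\nu}$. Let $z_\pm$ be
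the part of the series with $|k|\le M:=\Lambda\nu$. It is a solution for all $r'>0$, and by (F4)
\begin{equation}\label{zpm}
\begin{aligned}
|z_\pm|&\le(2M+1)4^Me^{3\nu}&&(\ell/2\le r'\le12\ell),\\
|z-z_\pm|&\le2^{1-M}e^{3\nu}&&(4\ell\le r'\le12\ell).
\end{aligned}
\end{equation}

On the element $K=K_{j,m}$ with $\pm j\ge0$, define
\[
u_\pm=\begin{cases}
I_Kz_\pm,&\max\{|j|,|m|\}\le6\ell,\\
I_Kz,&6\ell<\max\{|j|,|m|\}\le\Lambda\ell,\\
0,&\text{otherwise}.
\end{cases}
\]
Then $[u]_m=0$ for $|m|>6\ell$. Lemma~\ref{lem-approx} applies with $\rho=\sqrt\ell$, since each
disc lies in the region where the first estimate of \eqref{zpm} or of \eqref{zsize} holds.
The energy of $u$ comes from the approximation errors, from the change from $z_\pm$ to $z$, and
from the truncation of $z$. At most $C\nu^2$ edges contribute, and derivatives of solutions are
controlled by interior estimates. Since $\nu$ is large, we obtain
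\[
E(u)^{1/2}+\|u_+-z\|_{L^2(O)}\le
e^{4\nu}\big(8^{\Lambda\nu}\ell^{-p/8}+2^{-\Lambda\nu}+(2/\Lambda)^\nu\big).
\]
First choose $\Lambda$ so large that the last two terms in the bracket are each at most
$\frac13e^{-(C_1+6)\nu}$. Then choose $c_1$ so small that the first term obeys the same bound.
The right-hand side is now at most $e^{-(C_1+2)\nu}$, and \eqref{zlow} completes the proof.
\end{proof}

\begin{theorem}\label{thm-low}
Assume \eqref{hyp}. If $D$ is any scaling of bandwidth $b$ and $1\le\Theta\le(2+b)^{cp}$, then
\[
N(D,\Theta)\ge N_0(D,\Theta)\ge n\big(c\mu(b)-C\big),
\]
with $\mu$ given by \eqref{mu}. Thus $\cond(\hat G)>(2+b)^{cp}$ whenever some interface has a
scaling of bandwidth $b$ and fewer than $n(c\mu(b)-C)$ primal unknowns.
\end{theorem}

\begin{proof}
Take $\ell=\max\{b,\ell_0\}$ in Lemma~\ref{lem-pairs}. Then $\nu/\ell$ is comparable to $\mu(b)$,
and $\Theta\le e^\nu$ if $c$ is small. If \eqref{regime} fails, then $\mu(b)$ is bounded by a
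constant and the claim is trivial. Otherwise $\ell\le p^2$, and so
$\Lambda\ell\le p\log p\le n/p$.

Place copies of the pairs of Lemma~\ref{lem-pairs} at $m=3\Lambda\ell i$, for
$1\le i\le I:=\lfloor n/(3\Lambda\ell)\rfloor-1$. Their supports are separated from each other,
from the other interfaces and from $\partial\Omega$. Their sum $u$ is a clamped pair that depends
linearly on $\xi\in\mathbb C^{\nu I}$, and $\nu I\ge cn\mu(b)$. Put $w=[u]$ and
\[
v=u_+|_F-Dw=u_-|_F+(I-D)w .
\]
Using the first expression in $S_+$ and the second in $S_-$, we find
\begin{equation}\label{avg}
S_-(v)+S_+(v)\le2E(u)+2A_D(w).
\end{equation}
Since $b\le\ell$, the function $Dw$ vanishes on the elements that are more than $7\ell$ away from
all the centres. Therefore $\|v\|^2\ge e^{-2C_1\nu}|\xi|^2$.

Let $X$ be a subspace on which $A_D\le\Theta B_0$. Suppose that $w\in X$ and $v\in W_*$. Then
$A_D(w)\le\Theta E(u)$ by \eqref{par}. Lemma~\ref{lem-stab} and \eqref{avg} give
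\[
e^{-2C_1\nu}|\xi|^2\le Cp^6(1+\Theta)e^{-2(C_1+2)\nu}|\xi|^2 .
\]
As $\Theta\le e^\nu$, $\nu\ge cp$ and $p\ge p_0$, this forces $\xi=0$. Both $w$ and $v$ are linear
in $\xi$, so $\nu I\le\operatorname{codim}X+Cn$. This proves the estimate, and the last statement
follows from Lemma~\ref{lem-bddc}.
\end{proof}

\subsection{A banded scaling with local constraints}

Let $\ell=\lfloor b/5\rfloor$, and suppose that $\ell\ge4$ and $n>20\ell$. For $i\in\mathbb Z$,
let $Q_i$ be the patch of elements $K_{j,m}$ with $|j|\le4\ell$ and $|m-i\ell|\le4\ell$. Call it
admissible if all its rows satisfy $1\le m\le n$. Define elementwise constant weights by
\begin{gather*}
\chi_i(K_{j,m})=\eta(j/\ell)\,\varphi(m/\ell-i),\\
\varphi(s)=(1-|s|)_+,\qquad\eta(s)=\min\{1,(2-|s|)_+\}.
\end{gather*}
Multiplication by $\chi_i$ preserves the discrete space.

\begin{algorithm}\label{alg}
For $w\in W_F$, the vector $Dw$ and the constraints on $w$ are defined in three steps.
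\begin{description}
\item[Step 1.] On each admissible patch, let $u^i$ minimize $E_{Q_i}$ among the pairs on $Q_i$
with jump $w$. Choose $u^i$ as a linear function of the restriction of $w$ to the patch. On the
other patches put $u^i=0$.

\item[Step 2.] Put $u=\sum_i\chi_iu^i$ and $Dw=u_+|_F$.

\item[Step 3.] Require $w_m=0$ on the $10\ell$ elements nearest to each end of $F$. Then $w$,
extended by zero, vanishes on the patches that are not admissible, so every $u^i$ has jump $w$.
In particular $u^i-u^{i+1}\in V_p(Q_i\cap Q_{i+1})$. For each $i$, impose the conditions of
Lemma~\ref{lem-poinc}
\begin{itemize}
\item on $u^i-u^{i+1}$, with $Q=Q_i\cap Q_{i+1}$ and
$Q'=\{|j|\le2\ell,\ i\ell\le m\le(i+1)\ell\}$;
\item on $u^i_\pm$, with $Q=Q_i\cap\{\pm j\ge1\}$ and
$Q'=\{\ell\le\pm j\le2\ell,\ |m-i\ell|\le\ell\}$.
\end{itemize}
\end{description}
\end{algorithm}

The scaling has bandwidth $5\ell\le b$, and each constraint involves at most $2b$ consecutive
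elements. If $\ell<4$ or $n\le20\ell$, we instead take $D=\frac12I$ and make all unknowns primal.

\begin{theorem}\label{thm-up}
Assume \eqref{hyp}, and let $b\ge0$. The above scaling has bandwidth $b$, the number of primal
unknowns on $F$ is at most $C(n+n\mu(b)+pb)$, and
\[
A_D\le\Theta_bB\quad\text{on }W_{F,\Delta},\qquad\Theta_b=C\Big(1+\frac{p^3}{1+b}\Big)^2 .
\]
If the construction is used on every interface, then $\cond(\hat G)\le16\Theta_b$.
\end{theorem}

\begin{proof}
If $\ell<4$ or $n\le20\ell$, then $np\le C(n\mu(b)+pb)$ and there is nothing more to prove.
Otherwise Step~3 imposes at most $20p\ell+C(n/\ell)(\ell+p\log\ell)$ conditions, which gives the
stated count.

Let $w\in W_{F,\Delta}$. Since $\sum_i\chi_i=1$ on $F$, the pair $u$ has jump $w$. It vanishes
near the other interfaces and near $\partial\Omega$, and its traces are $Dw$ and $-(I-D)w$.
Hence $A_D(w)\le E(u)$. A pair attaining $B(w)$ is a competitor in each problem of Step~1, and an
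edge lies in at most nine patches. Therefore
\begin{equation}\label{sumloc}
\sum_iE_{Q_i}(u^i)\le9B(w).
\end{equation}

On an edge, or half an edge, between elements $K$ and $K'$ we write
\[
u_K-u_{K'}=\sum_i\chi_i(K)\,(u^i_K-u^i_{K'})+\sum_i\big(\chi_i(K)-\chi_i(K')\big)u^i_{K'} .
\]
As $\sum_i\chi_i\le1$, the first sum contributes at most $C\sum_iE_{Q_i}(u^i)$ to $E(u)$. For the
second sum there are two cases. If $K=K_{j,m}$ and $K'=K_{j,m+1}$, with $i\ell\le m<(i+1)\ell$,
it equals
\[
\ell^{-1}\eta(j/\ell)\,(u^i-u^{i+1})_{K'} .
\]
If the edge is vertical, the sum vanishes unless both elements satisfy $\ell\le|j|\le2\ell$. In
that case it has at most two terms, each with a coefficient at most $1/\ell$ in modulus. All
these functions are controlled, on the elements where they occur, by the conditions of Step~3.
Lemma~\ref{lem-poinc} thus gives
\[
E(u)\le C\big(1+\ell^{-2}(\ell+p^3)^2\big)\sum_iE_{Q_i}(u^i).
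\]
Now \eqref{sumloc} and Lemma~\ref{lem-bddc} complete the proof.
\end{proof}

\begin{remark}
All patches are translates of each other, and the subspaces in Lemma~\ref{lem-poinc} can be
obtained from generalized eigenvalue problems on a patch. So the scaling and the constraints are
determined by a fixed number of problems of size $O(pb^2)$, independently of $n$. No Schur
complement of a subdomain is formed for this purpose. If $D$ and $I-D$ are required to be
nonsingular, as in \cite{PWS}, one may add a small multiple of $I$ to $D$ and double $\Theta_b$.
\end{remark}

\begin{remark}
Deluxe scaling minimizes $A_D$. Taking $b=p^3$, we see that the adaptive algorithm with deluxe
scaling selects at most $C(n+p^4)$ primal unknowns on $F$ for every $\Theta\ge C$. For $n\ge p^4$
and fixed $\Theta\ge C$, the primal fraction of the interface is therefore $O(1/p)$ with deluxe
scaling, and $1-O(\log^2p/p)$ with multiplicity scaling.
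\end{remark}

\subsection{The sharp order}

For large $b$ the bound of Theorem~\ref{thm-low} is empty. The adaptive algorithm must then still
select the propagating waves, provided that the discretization resolves them.

\begin{lemma}\label{lem-prop}
If $\Omega_\pm$ do not touch $\partial\Omega$ and $n\Theta\le p^{p/9}$, then $N(D,\Theta)\ge cn$
for every scaling $D$.
\end{lemma}

\begin{proof}
Let $s_k=2\pi k/n$ and $\gamma_k=(t^2-s_k^2)^{1/2}$. For a unit vector $\xi$, which has at least
$cn$ entries, put
\[
z=\sum_{|s_k|\le t/2}\xi_ke^{i(\gamma_kx+s_ky)},\qquad w_m=I_{K_m}z .
\]
We have $|z|+|\nabla z|\le C\sqrt n$. Lemma~\ref{lem-approx}, with $\rho=p$ on every element of
$\Omega_+$, gives $B(w)\le\bar S_+(w)\le Cn^3p^{-p/2}$.

The clamped pair attaining $B_0(w)$ defines a compactly supported piecewise solution in the
plane. Its jumps are those counted by its energy, together with the jump $w$ on $x=0$. Green's
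identity with the solution $\bar z$ gives
\[
\Big|\int_{1/2}^{n+1/2}\big(\bar z\,\partial_xw-w\,\partial_x\bar z\big)(0,y)\,dy\Big|
\le Cn^{3/2}B_0(w)^{1/2}.
\]
The left-hand side is at least $2n\sum_k\gamma_k|\xi_k|^2-Cn^2p^{-p/4}\ge t_0n$. Hence
$A_D(w)\ge B_0(w)\ge c/n>\Theta B(w)$ for every such $\xi$.
\end{proof}

Combining the preceding results, we obtain the following theorem. We write $\asymp$ for equality
up to factors that depend only on $t_0$ and $t_1$.

\begin{theorem}\label{thm-sharp}
Assume \eqref{hyp}, and let $Cp^6\le\Theta\le e^{cp}$.
\begin{enumerate}
\item[(i)] Let $0\le b\le cp\log p$. Among all BDDC preconditioners with scalings of bandwidth $b$
and $\cond(\hat G)\le\Theta$, the least number of primal unknowns per interface is
$\asymp n\mu(b)$.

\item[(ii)] With $b=\lceil p\log p\rceil$, at most $Cn$ primal unknowns per interface suffice for
$\cond(\hat G)\le\Theta$. Conversely, let $L\ge1$. If $\cond(\hat G)\le\Theta$ and an interface
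has at most $Ln$ primal unknowns, then the bandwidth of its scaling satisfies $\mu(b)\le CL$.
For fixed $L$ and large $p$, this forces $b\ge cL^{-1}p\log p$.

\item[(iii)] Suppose also that $n\le p^{p/10}$ and that $\Omega_\pm$ do not touch
$\partial\Omega$. Then for every $b\ge0$,
\[
\min_{D\text{ of bandwidth }b}N(D,\Theta)\ \asymp\ n\Big(1+\frac{p\log(2+b)}{1+b}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm-up} with bandwidth
$b'=\min\{b,\lceil p\log p\rceil\}$. We have $16\Theta_{b'}\le\Theta$, $pb'\le Cn$ by \eqref{hyp},
and $\mu(b')\le\mu(b)+C$. So $Cn(1+\mu(b))$ primal unknowns suffice.

Theorem~\ref{thm-low} applies for all $b$ if $c$ is small. The function $\mu$ is decreasing, and
$\mu(sp\log p)\to1/s$ as $p\to\infty$ for each $s>0$. In (i), $\mu(b)$ therefore exceeds any given
constant once $c$ is small enough, and the additive constants in both bounds are absorbed. The
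converse in (ii) follows from the same theorem and the same limit. For (iii), combine
Theorem~\ref{thm-low} with Lemma~\ref{lem-prop}.
\end{proof}

\section{Conclusions}

For two-dimensional PWLS systems with a constant wave number, on square meshes and under
\eqref{hyp}, we have related the size of the BDDC coarse space to the locality of the scaling.
If the condition number is to be polynomial in $p$, multiplicity scaling puts asymptotically all
interface unknowns into the coarse problem, and every scaling of fixed bandwidth puts a fixed
fraction of them there. No choice of constraints avoids this. On the other hand, a dense scaling
is unnecessary: a bandwidth of order $p\log p$ allows a bounded number of primal unknowns per
wavelength with condition number $O(p^6)$.

Several questions remain open. Our construction has a condition number independent of $p$ only
when $b$ is of order $p^3$ or larger, so the sharp order is not determined for tolerances below
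$Cp^6$. We have not shown that the logarithms in Theorem~\ref{thm-mult} are optimal. Variable
wave numbers, the limit $\kappa h\to0$ and three dimensions are not treated.

\end{document}
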